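# Regular perturbations act locally, on average, in weakly coupled nonconvex optimal control problems

Claude

*Autonomous unpublished manuscript*

**Summary**

This article bounds the cost of simplifying the model of a network of $N$ input constrained nonlinear subsystems. The horizon is finite, and the subsystems are coupled by terms of magnitude $\varepsilon$ along a graph of bounded degree. The data are smooth and each Hamiltonian is strongly convex in the control. No convexity in the state is assumed, so the optimal control may jump and the class contains NP-hard problems. The initial states are random, with bounded range and bounded conditional densities.

For $\varepsilon$ below a threshold independent of $N$, we prove that the mean effect of the worst model error on the *globally* optimal control of a node decays exponentially with the distance from the error. Hence the mean suboptimality is quadratic in the model error, with a constant independent of $N$. Moreover, if each node optimizes a model restricted to its neighborhood of radius $k$, the mean loss per node is at most $(K\varepsilon)^{k+2}$. This exponent is sharp for that construction, and neither the average nor the threshold can be removed.

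**KEYWORDS**
decay of sensitivity, input constraints, nonconvex optimal control, regular perturbations, weak coupling

## 1 | INTRODUCTION

The effort needed to solve a nonlinear optimal control problem (OCP) globally grows very quickly with the number of state variables. In practice, small terms are deleted until the problem splits into pieces of manageable size. One then needs to know how much performance has been given up, and which terms must be restored to meet a given tolerance.

For convex problems, the classical answer is that terms of magnitude $\varepsilon$ cost at most $K\varepsilon^2$, see References 1 and 2. Maamria, Chaplais, Sciarretta and Petit [3] proved such a bound under input constraints and proposed it as a tool for model design. They assume that the nominal Hamiltonian is jointly convex in the state and the control. This excludes problems with competing strategies, such as passing on either side of an obstacle. These are the problems for which global methods are needed, and for which deleting states matters most.

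The largest savings occur in networks, where deleting weak couplings separates the subsystems [4]. The relevant property is then *decay of sensitivity*: the optimal control of a node should depend little on distant data. It is known for linear quadratic networks [5,6]. It is also known for graph-structured nonlinear programs, near a solution satisfying strong second-order conditions [7]. Reference 8 assumes it in order to approximate value functions in high dimension. Grüne and Sperl [9] recently proved it around the zero solution, for decoupled nonlinear dynamics and a positive definite quadratic cost, on an infinite horizon and without a weak coupling hypothesis. They leave open nonzero reference trajectories, coupled dynamics and other costs.

For global minimizers of nonconvex problems there is a real obstruction. However weak the coupling, an arbitrarily small change at one node can switch the strategy of every node (Section 6).

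In this article, we show that such behavior is rare. We consider smooth finite horizon problems on graphs of bounded degree, with Hamiltonians strongly convex in the control. For *every* such network with sufficiently weak coupling, sensitivity decays exponentially on average over the initial state, whose law must have bounded range and bounded conditional densities. The coupling threshold and all constants are independent of the size of the network. The model error may be chosen adversarially once the initial state is known. We deduce a mean quadratic law without convexity in the state. We also deduce a hierarchy of small models whose mean error per node decreases geometrically.

The closest result is due to Gamarnik, Goldberg and Weber [10]. They prove correlation decay for static networks with finitely many actions per node and random rewards. In our setting each decision is a function of time, the costs and dynamics are deterministic, and a node has only $n$ random coordinates. Furthermore, no finite gap protects a continuous decision from small changes at its neighbors.

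The proof has two parts. First, we write the value function as the Moreau envelope of a $C^{1,1}$ function of $nN$ variables whose interactions decay exponentially. This uses a regularization in the manner of Lasry and Lions [11], and a penalty built from Fitzpatrick's function [12]. Second, we freeze these variables one at a time. The resulting expansion over self-avoiding walks is inspired by References 10, 13 and 14. Each step is controlled by the principle of Crandall and Tartar [15] that a map preserving order and integrals is an $L^1$ contraction.

Section 2 states the results and Section 3 gathers three tools. Section 4 contains the main proofs. Section 5 explains how to select a model, and Section 6 shows by examples that the results are sharp. Section 7 concludes. The tools of Section 3 are proved in the appendices.

## 2 | PROBLEM FORMULATION AND MAIN RESULTS

Let $G$ be a connected graph with $N$ nodes, degree at most $D$ (with $D\ge2$) and distance $d$. We write $j\sim i$ when $d(i,j)\le1$, so that $i\sim i$. Node $i$ has a state $x_i\in\mathbb R^n$ and a control $u_i\in\mathbb R^m$, and we set $\sigma_i=(x_i,u_i)$. The OCP is

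$$
\min_{u\in U^{ad}}\Big[J(\xi,u)=\sum_iJ_i(\xi,u)\Big],\qquad J_i=\phi_i(x_i(T))+\int_0^T\Big[L_i(t,\sigma_i)+\varepsilon\sum_{j\sim i}L_{ij}(t,\sigma_i,\sigma_j)\Big]dt, \tag{1}
$$

subject to

$$
\dot x_i=f_i(t,\sigma_i)+\varepsilon\sum_{j\sim i}f_{ij}(t,\sigma_i,\sigma_j),\qquad x_i(0)=\xi_i+h_i. \tag{2}
$$

Here $U^{ad}$ is the set of measurable controls with $u_i(t)\in U_i$ almost everywhere, where $U_i$ is nonempty, compact and convex. The offset $h_i$ represents an error on the initial state. The case $N=1$ is the type of problem studied in Reference 3.

A *model* $\omega$ is a choice of $(f_i,L_i,\phi_i,f_{ij},L_{ij},h_i)$. The graph, $T$, $\varepsilon$ and the sets $U_i$ are common to all models. We write $J^\omega$ for the cost and $V^\omega(\xi)$ for its minimum. "Optimal" always means globally optimal.

**Assumption 1** (Regularity). The functions in (1) and (2) are measurable in $t$ and $C^2$ in the other variables. They and their first and second derivatives in these variables are bounded by $M>0$. The vectors $h_i$ and the elements of $U_i$ have norm at most $M$.

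**Assumption 2** (Convexity in the control). There is $\beta>0$ such that, with $P=(1+M)e^{2MT}$,

$$
\partial_{u_iu_i}\big(L_i+p^Tf_i\big)\ge\beta I\qquad\text{for all } t,\ x_i,\ u_i\in U_i\text{ and }|p|\le P .
$$

**Assumption 3** (Initial states). The vector $\xi$ is random, with $\xi_i\in Q=[-M,M]^n$. For each $i$, the conditional law of $\xi_i$ given $(\xi_j)_{j\ne i}$ has density at most $\rho\ge1$ with respect to the uniform probability on $Q$.

When the trajectories stay in a bounded set, the global bounds in Assumption 1 can be obtained by truncation in $x$. When $f_i$ is affine in $u_i$, Assumption 2 only asks that $L_i$ be strongly convex in $u_i$. For other dynamics, it is imposed on a ball of costates, whereas Reference 3 uses only the nominal costate. Assumption 3 holds, for instance, for independent initial states with bounded densities.

Let $\Omega$ be any nonempty family of models satisfying Assumptions 1 and 2. We say that $\Omega$ has *discrepancy* $r=(r_j)$ if, for any two of its models and every node $j$:

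- the offsets $h_j$ differ by at most $r_j$;
- the functions $f_j,L_j,\phi_j$ and $\varepsilon f_{jl},\varepsilon f_{lj},\varepsilon L_{jl},\varepsilon L_{lj}$, for $l\sim j$, differ by at most $r_j$, and so do their first derivatives.

Define

$$
Z_i(\xi)=\sup\|u_i-u_i'\|_\infty,\qquad \Delta J(\xi)=\sup\big[J^\omega(\xi,u')-V^\omega(\xi)\big].
$$

The suprema run over $\omega,\omega'\in\Omega$, over $u$ optimal for $(\omega,\xi)$, and over $u'$ optimal for $(\omega',\xi)$. The proofs provide Borel majorants, so $\mathbb E$ may be read as an outer expectation.

**Theorem 1** (Main result). *There are $K,\varepsilon_0>0$, depending only on $(n,m,D,T,M,\beta,\rho)$, with $KD\varepsilon_0\le1/2$ and the following property. Let $0<\varepsilon\le\varepsilon_0$ and let Assumptions 1–3 hold. Then optimal controls exist, and every family of discrepancy $r$ satisfies*

$$
\mathbb E\,Z_i\le K\sum_j(K\varepsilon)^{d(i,j)}\,r_j\qquad\text{for every node } i, \tag{3}
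$$

$$
\mathbb E\,\Delta J\le K\sum_jr_j^2 . \tag{4}
$$

*Remark* 1. The suprema are inside the expectations, and $r$ need not be small. Thus (3) covers arbitrary changes of the model far from node $i$, within Assumptions 1 and 2. Deleting all perturbation terms corresponds to $r_j=M\varepsilon$, and (4) then gives a mean loss of order $\varepsilon^2$ per node. A single model has $r=0$, so its optimal control is almost surely unique. This last fact is classical [16].

The second theorem concerns models that keep some of the couplings. Fix a model and an integer $k\ge0$. The *local model of order $k$ at node $i$* retains $f_{jl}$ and $L_{jl}$ when $\min\{d(i,j),d(i,l)\}<k$, and sets them to zero otherwise. The nodes within distance $k$ of $i$ then form a self-contained OCP.

Solve that OCP. Let $\hat u_i^k$ be the resulting control of node $i$, and let $V_i^k$ be the resulting value of the summand $J_i$. Both depend only on initial states within distance $k$ of $i$. Set $\hat u^k=(\hat u_i^k)_i$.

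**Theorem 2** (Local models). *Under the hypotheses of Theorem 1, let $u^*$ be optimal for the full model. For every $k\ge0$ and every node $i$,*

$$
\mathbb E\|\hat u_i^k-u_i^*\|_\infty\le(K\varepsilon)^{k+1}, \tag{5}
$$

$$
\mathbb E\big[J(\xi,\hat u^k)-V(\xi)\big]\le N(K\varepsilon)^{k+2}, \tag{6}
$$

$$
\mathbb E\Big|V(\xi)-\sum_iV_i^k(\xi)\Big|\le N(K\varepsilon)^{k+1}. \tag{7}
$$

## 3 | PRELIMINARY RESULTS

Throughout, $C$ denotes a constant depending only on the parameters listed in Theorem 1. The symbols $\mathsf A$ and $\mathsf B$ denote $N\times N$ matrices of the form

$$
\mathsf A_{ij}=C(C\varepsilon)^{d(i,j)},\qquad \mathsf B_{ij}=(C\varepsilon)^{\max\{1,d(i,j)\}} .
$$

The constants may change at each occurrence, unless a matrix is given a numerical subscript. We decrease $\varepsilon_0$ finitely many times. Inequalities between vectors or matrices are entrywise. With these conventions, $\mathsf A\le CI+\mathsf B$ and $C\mathsf B\le\mathsf B\le\mathsf A$.

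**Proposition 1** (Exponentially decaying matrices). *The row sums and the Euclidean operator norm of $\mathsf A$ are at most $C$. Moreover,*

$$
\mathsf A\mathsf A\le\mathsf A,\qquad\sum_{l\ge0}\mathsf B^l\le\mathsf A,\qquad e^{T\mathsf A}\le\mathsf A .
$$

*In particular, nonnegative vectors satisfying $\alpha\le\mathsf B\alpha+\alpha_0$ satisfy $\alpha\le\mathsf A\alpha_0$.*

*Proof.* See Appendix A. ∎

Consider a triple $(\omega,\xi,u)$ with $\omega\in\Omega$, $\xi\in\mathbb R^{nN}$ and $u\in U^{ad}$. Its Hamiltonian and its costate are defined by

$$
H=\sum_i\Big[L_i+p_i^Tf_i+\varepsilon\sum_{j\sim i}(L_{ij}+p_i^Tf_{ij})\Big],\qquad-\dot p_i=\partial_{x_i}H,\quad p_i(T)=\nabla\phi_i(x_i(T)).
$$

The gradients of the cost are $\pi:=\nabla_\xi J=p(0)$ and $\nabla_uJ=\partial_uH\in L^2$.

When two triples are compared, $\delta$ denotes the unprimed quantity minus the primed one. We put $\bar r=r$ if $\omega\ne\omega'$, and $\bar r=0$ otherwise. Norms are taken node by node. For example, $|\delta\xi|$ is the vector $(|\delta\xi_i|)_i$ and $\|\delta u\|$ is the vector $(\|\delta u_i\|_{L^2})_i$. The Euclidean norm over the whole network is written $|\cdot|_2$.

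**Proposition 2** (Locality of the gradient). *Every costate satisfies $|p_i(t)|\le P$. There is a matrix $\mathsf A_0$ such that any two triples satisfy*

$$
\|\delta x\|_\infty+\|\delta p\|_\infty+\|\delta\nabla_uJ\|\le\mathsf A_0\big(|\delta\xi|+\|\delta u\|+\bar r\big). \tag{8}
$$

*Optimal controls exist for every model and every initial state.*

*Proof.* See Appendix B. ∎

The last tool is a smooth penalty that vanishes on a Lipschitz graph and is strongly convex in the dependent variable.

**Proposition 3** (Penalty of a Lipschitz graph). *Let $X,X'$ be real Hilbert spaces. Let $\Gamma\subset X\times X'$ be nonempty, with $|v-v'|\le\frac13|z-z'|$ for all $(z,v),(z',v')\in\Gamma$. Then there is a $C^1$ function $\Theta:X\times X'\to[0,\infty)$ such that:*

- *$\Theta$ vanishes on $\Gamma$;*
- *$\nabla\Theta$ is $8$-Lipschitz;*
- *$v\mapsto\Theta(z,v)-2|v|^2$ is convex for every $z$.*

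*Proof.* See Appendix C. ∎

## 4 | PROOF OF THE MAIN RESULTS

Fix a constant $\gamma$ that is at least twice every row sum of $\mathsf A_0$. Then $\xi\mapsto\nabla_\xi J^\omega(\xi,u)$ is $(\gamma/2)$-Lipschitz for $|\cdot|_2$. To each triple we attach the vector

$$
y=\xi-\pi/\gamma\in\mathbb R^{nN}. \tag{9}
$$

The argument has three stages.

1. An optimal control is a Lipschitz function of $y$, with exponentially decaying dependence (Lemma 1).
2. The vector $y$ minimizes a smooth function with weak interactions, to which $\xi$ adds a linear term (Lemma 2).
3. The minimizers of such functions have exponentially decaying sensitivity on average (Lemma 3).

Randomness is used only in the third stage.

### 4.1 | Upper bound on the distance between two optimal controls

**Lemma 1.** *Any two optimal triples satisfy*

$$
\|\delta u\|_\infty\le\mathsf A\big(|\delta y|+\bar r\big). \tag{10}
$$

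*Proof.* For almost every $t$, an optimal control satisfies $\partial_{u_i}H\cdot(v-u_i(t))\ge0$ for all $v\in U_i$. Adding this inequality for the two triples gives $\delta(\partial_{u_i}H)\cdot\delta u_i\le0$. By Assumptions 1 and 2, at almost every time,

$$
\beta|\delta u|\le C\big(|\delta x|+|\delta p|+\bar r\big)+\mathsf B\big(|\delta x|+|\delta p|+|\delta u|\big).
$$

Proposition 1 gives $|\delta u|\le\mathsf A(|\delta x|+|\delta p|+\bar r)$. Insert this into the differential inequalities (B1) for the state and the costate, and integrate both forward from $t=0$. Gronwall's lemma and (9) yield

$$
\|\delta u\|_\infty\le\mathsf A\big(|\delta\xi|+|\delta\pi|+\bar r\big)\le C|\delta\xi|+\mathsf B|\delta\xi|+\mathsf A\big(|\delta y|+\bar r\big). \tag{11}
$$

Set

$$
\alpha=|\delta\xi|+\|\delta u\|_\infty,\qquad R=\mathsf B\alpha+\mathsf A\big(|\delta y|+\bar r\big),
$$

with the constants in $\mathsf A$ and $\mathsf B$ large enough for what follows. By (11),

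$$
\alpha_i\le C|\delta\xi_i|+R_i. \tag{12}
$$

It remains to bound $\delta\xi_i$, and here we use global optimality. Let $\psi(\eta,v)$ be $J^\omega(\xi,u)$ with $(\xi_i,u_i)$ replaced by $(\eta,v)$. Define $\psi'$ in the same way from the second triple. When $\psi$ and $\psi'$ are evaluated at the same point, their arguments differ only at nodes other than $i$. So (8) bounds the gradient of $\psi-\psi'$ by $CR_i$.

Taylor's inequality in $\eta$, followed by the optimality of $u_i$ and of $u_i'$, gives

$$
\begin{aligned}
\psi(\xi_i',u_i)&\le\psi(\xi_i,u_i')-\pi_i\cdot\delta\xi_i+\tfrac\gamma4|\delta\xi_i|^2,\\
\psi'(\xi_i,u_i')&\le\psi'(\xi_i',u_i)+\pi_i'\cdot\delta\xi_i+\tfrac\gamma4|\delta\xi_i|^2 .
\end{aligned}
$$

Adding these inequalities, we obtain

$$
\delta\pi_i\cdot\delta\xi_i-\tfrac\gamma2|\delta\xi_i|^2\le(\psi-\psi')(\xi_i,u_i')-(\psi-\psi')(\xi_i',u_i)\le CR_i\alpha_i .
$$

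Since $\delta\pi_i=\gamma(\delta\xi_i-\delta y_i)$ and $|\delta y_i|\le CR_i$, it follows that $|\delta\xi_i|^2\le CR_i\alpha_i$. With (12), this gives $\alpha_i^2\le CR_i\alpha_i+CR_i^2$. Hence $\alpha\le CR$, and Proposition 1 gives (10). ∎

### 4.2 | Reduction to a smooth finite-dimensional problem

**Lemma 2.** *There are functions $S^\omega\in C^1(\mathbb R^{nN})$, $\omega\in\Omega$, such that*

$$
\big|\nabla S^\omega(y)-\nabla S^{\omega'}(y')\big|\le\mathsf A\big(|y-y'|+\bar r\big)\qquad\text{for all }y,y', \tag{13}
$$

$$
V^\omega(\xi)=\min_y\Big[S^\omega(y)+\frac\gamma2|y-\xi|_2^2\Big]\qquad\text{for all }\xi. \tag{14}
$$

*For every optimal triple, the vector (9) attains the minimum in (14).*

*Proof.* We twice use the envelope formula. If a function has a Lipschitz gradient, and its optimizer in one variable is Lipschitz in the other, then the optimal value is differentiable. Its gradient is the partial gradient at the optimizer.

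*Step 1: change of variable.* Define

$$
\hat J^\omega(y,u)=\max_{\eta\in\mathbb R^{nN}}\Big[J^\omega(\eta,u)-\frac\gamma2|\eta-y|_2^2\Big]. \tag{15}
$$

The bracket is strongly concave in $\eta$. Its maximizer is the unique solution of $\eta=y+\nabla_\xi J^\omega(\eta,u)/\gamma$. For two choices of $(\omega,y,u)$, estimate (8) gives

$$
|\delta\eta|\le|\delta y|+\gamma^{-1}\mathsf A_0\big(|\delta\eta|+\|\delta u\|+\bar r\big).
$$

The diagonal entries of $\gamma^{-1}\mathsf A_0$ are at most $1/2$. After absorbing them, Proposition 1 gives $|\delta\eta|\le\mathsf A(|\delta y|+\|\delta u\|+\bar r)$.

By the envelope formula, $\nabla_y\hat J^\omega=\gamma(\eta-y)$ and $\nabla_u\hat J^\omega=\nabla_uJ^\omega(\eta,u)$. Hence there is a matrix $\mathsf A_1$ with

$$
|\delta\nabla_y\hat J|+\|\delta\nabla_u\hat J\|\le\mathsf A_1\big(|\delta y|+\|\delta u\|+\bar r\big). \tag{16}
$$

Fix a constant $\kappa$ that bounds the row sums of $\mathsf A_1$.

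*Step 2: penalties that vanish on all optimal triples.* By Lemma 1, there are a constant $c$ and a number $q=C\varepsilon$ such that optimal triples satisfy

$$
\|\delta u_i\|\le c\sum_jq^{d(i,j)}\big(|\delta y_j|+\bar r_j\big).
$$

Let $(e_\omega)$ be the canonical orthonormal basis of $\ell^2(\Omega)$. Put

$$
w_{ij}=12c\,(2Dq)^{d(i,j)},\qquad\Lambda_i(y,\omega)=\big(w_{ij}\,y_j,\ w_{ij}\,r_je_\omega\big)_{j}\in\big(\mathbb R^n\times\ell^2(\Omega)\big)^N .
$$

For any two pairs $(y,\omega)$ and $(y',\omega')$,

$$
\frac12\max_jw_{ij}\big(|\delta y_j|+\bar r_j\big)\le|\delta\Lambda_i|\le2\sum_jw_{ij}\big(|\delta y_j|+\bar r_j\big). \tag{17}
$$

Since $\sum_j(2D)^{-d(i,j)}\le2$, optimal triples satisfy

$$
\|\delta u_i\|\le\frac16\max_jw_{ij}\big(|\delta y_j|+\bar r_j\big)\le\frac13|\delta\Lambda_i| .
$$

Apply Proposition 3 to the set of pairs $(\Lambda_i(y,\omega),u_i)$ arising from all optimal triples, with $X'=L^2(0,T;\mathbb R^m)$. Call the resulting function $\Theta_i$, and define

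$$
\Phi^\omega(y,u)=\hat J^\omega(y,u)+\kappa\sum_i\Theta_i\big(\Lambda_i(y,\omega),u_i\big),\qquad S^\omega(y)=\min_{u\in U^{ad}}\Phi^\omega(y,u).
$$

*Step 3: locality of $\nabla S$.* The variation of $\nabla_{y_l}\sum_i\Theta_i$ is at most $8\sum_iw_{il}(|\delta\Lambda_i|+\|\delta u_i\|)$. The variation of $\nabla_{u_i}\Theta_i$ is at most $8(|\delta\Lambda_i|+\|\delta u_i\|)$. By (17) and Proposition 1, $\Phi$ therefore satisfies an estimate of the form (16).

In the variable $u$, the penalty is $4\kappa$-strongly convex and $\nabla_u\hat J$ is $\kappa$-Lipschitz. So $\Phi^\omega(y,\cdot)$ is strongly convex. It has a unique minimizer $\bar u$ on the closed convex set $U^{ad}$.

Because $U^{ad}$ is a product, the variational inequalities at two such minimizers give $\langle\delta\nabla_{u_i}\Phi,\delta\bar u_i\rangle\le0$ for each $i$. Consequently,

$$
4\kappa\|\delta\bar u_i\|\le\big[\mathsf A_1(|\delta y|+\|\delta\bar u\|+\bar r)\big]_i+8\kappa|\delta\Lambda_i| .
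$$

The diagonal entries of $\mathsf A_1$ are at most $\kappa$. After absorbing them, Proposition 1 gives $\|\delta\bar u\|\le\mathsf A(|\delta y|+\bar r)$. The envelope formula gives $\nabla S^\omega(y)=\nabla_y\Phi^\omega(y,\bar u)$, and (13) follows.

*Step 4: exactness.* Take $\eta=\xi$ in (15) and use $\Theta_i\ge0$. For all $y$ and $u$,

$$
\Phi^\omega(y,u)+\frac\gamma2|y-\xi|_2^2\ge J^\omega(\xi,u)\ge V^\omega(\xi).
$$

Now let $u$ be optimal and let $y$ be given by (9). Then $\eta=\xi$ is the maximizer in (15), and every penalty vanishes. Both inequalities are then equalities, which proves (14) and the last assertion. ∎

### 4.3 | Upper bound on the oscillation of the minimizers

Let $\ell=M+P/\gamma$ and $Y=[-\ell,\ell]^{nN}$. For $\xi\in Q^N$, the vector (9) belongs to $Y$. By Lemma 2, if it comes from an optimal triple, it minimizes

$$
W(y)-\xi\cdot y\quad\text{over }Y,\qquad W(y)=\frac{S^\omega(y)-S^\omega(0)}\gamma+\frac12|y|_2^2. \tag{18}
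$$

Let $\mathcal W$ be the closure in $C^1(Y)$ of these functions $W$. It is compact, by (13) and the Arzelà–Ascoli theorem.

We index the $nN$ *scalar* coordinates by $a,b$, and write $\nu(a)$ for the node to which $a$ belongs. By (13), all $W,W'\in\mathcal W$ satisfy

$$
|\partial_aW(y)-\partial_aW'(y')|\le s_a+\sum_bc_{ab}|y_b-y_b'|, \tag{19}
$$

where $c_{ab}=\mathsf A_{\nu(a)\nu(b)}$ and $s_a=(\mathsf Ar)_{\nu(a)}$.

Let $F$ be a set of coordinates and let $z\in[-\ell,\ell]^F$. Define $\mathcal M(F,z,\xi)$ as the set of points that minimize $W(y)-\xi\cdot y$ over $\{y\in Y:y_F=z\}$ for at least one $W\in\mathcal W$. This set is nonempty and compact. It does not depend on $\xi_F$, and it has a closed graph in $(z,\xi)$. Therefore

$$
O_a(F,z,\xi)=\max\{|y_a-y_a'|:\ y,y'\in\mathcal M(F,z,\xi)\}
$$

is upper semicontinuous in $(z,\xi)$. We write $O_a(\xi)$ when $F$ is empty.

**Lemma 3.** *Under Assumption 3, $\mathbb E\,O_a(\xi)\le(\mathsf Ar)_{\nu(a)}$ for every coordinate $a$.*

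*Proof. Step 1: freezing one coordinate.* Let $a\notin F$ and $F'=F\cup\{a\}$. Fix $z$ and all coordinates of $\xi$ except $\xi_a$. We claim that

$$
\int_{\mathbb R}O_a(F,z,\xi)\,d\xi_a\le\int_{-\ell}^{\ell}\Big[s_a+\sum_{b\notin F'}c_{ab}\,O_b\big(F',(z,\tau),\xi\big)\Big]d\tau. \tag{20}
$$

The right-hand side does not involve $\xi_a$.

For $W\in\mathcal W$ and $|\tau|\le\ell$, put

$$
\Psi_W(\tau)=\min\Big\{W(y)-\sum_{b\ne a}\xi_by_b:\ y\in Y,\ y_F=z,\ y_a=\tau\Big\}.
$$

This function is Lipschitz. At an interior point of differentiability, its derivative equals $\partial_aW(y)$ for any minimizer $y$. Indeed, varying $y_a$ alone gives a $C^1$ function that touches $\Psi_W$ from above.

Let $g_-(\tau)$ and $g_+(\tau)$ be the minimum and the maximum of $\partial_aW(y)$ over $W\in\mathcal W$ and $y\in\mathcal M(F',(z,\tau),\xi)$. These functions are bounded and semicontinuous. For every $W\in\mathcal W$,

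$$
g_-\le\frac{d\Psi_W}{d\tau}\le g_+\quad\text{almost everywhere}. \tag{21}
$$

By (19), $g_+-g_-$ is at most the bracket in (20).

Let $G_\pm$ be primitives of $g_\pm$. Let $\tau_-(\xi_a)$ be the largest minimizer of $G_-(\tau)-\xi_a\tau$ on $[-\ell,\ell]$. Let $\tau_+(\xi_a)$ be the smallest minimizer of $G_+(\tau)-\xi_a\tau$.

Every minimizer $\tau$ of $\Psi_W(\tau)-\xi_a\tau$ lies in $[\tau_+,\tau_-]$. To see this, suppose that $\tau>\tau_-$. Then (21) gives

$$
G_-(\tau)-G_-(\tau_-)\le\Psi_W(\tau)-\Psi_W(\tau_-)\le\xi_a(\tau-\tau_-),
$$

so $\tau$ would be a larger minimizer for $G_-$, a contradiction. The case $\tau<\tau_+$ is symmetric. Hence $O_a(F,z,\xi)\le\tau_-(\xi_a)-\tau_+(\xi_a)$.

The convex function $\varphi_\pm(\xi_a)=\max_\tau[\xi_a\tau-G_\pm(\tau)]$ has derivative $\tau_\pm$ almost everywhere. For $\lambda>\sup|g_\pm|$, the maximum is attained at $\ell$ when $\xi_a=\lambda$, and at $-\ell$ when $\xi_a=-\lambda$. Thus

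$$
\int_{-\lambda}^{\lambda}\tau_\pm\,d\xi_a=\varphi_\pm(\lambda)-\varphi_\pm(-\lambda)=-\int_{-\ell}^{\ell}g_\pm\,d\tau .
$$

Subtracting the two identities gives $\int_{\mathbb R}(\tau_--\tau_+)\,d\xi_a=\int_{-\ell}^\ell(g_+-g_-)\,d\tau$. This proves (20).

*Step 2: averaging.* Let $o_a(F)$ be the supremum of $\int O_a(F,z,\xi)\,d\mu(\xi)$ over all $z$ and all laws $\mu$ satisfying Assumption 3.

Given such a law, let $\tilde\mu$ be obtained by replacing $\xi_{\nu(a)}$ with an independent uniform point of $Q$. Then $\mu\le\rho\tilde\mu$. Also, $\tilde\mu$ satisfies Assumption 3, because conditioning on fewer variables preserves a density bound.

Under $\tilde\mu$, the coordinate $\xi_a$ is uniform on $[-M,M]$ and independent of all the others. Integrating (20) therefore gives

$$
o_a(F)\le\theta\Big[s_a+\sum_{b\notin F\cup\{a\}}c_{ab}\,o_b(F\cup\{a\})\Big],\qquad\theta=\frac{\rho\ell}M. \tag{22}
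$$

*Step 3: summation over self-avoiding walks.* Iterate (22), starting from $F=\emptyset$. The frozen set grows at each step, so the iteration terminates. It gives

$$
o_a(\emptyset)\le\sum_{l\ge0}\ \sum_{\substack{a_0=a,\,a_1,\dots,a_l\\ \text{distinct}}}\theta^{\,l+1}\,c_{a_0a_1}\cdots c_{a_{l-1}a_l}\,s_{a_l}. \tag{23}
$$

A step between two coordinates of the same node has weight at most $C$, which need not be small. However, the coordinates in (23) are distinct, so a walk takes at most $n-1$ such steps in a row.

Split each walk into maximal runs inside one node. At a given node there are at most $n\cdot n!$ possible runs, each of weight at most $C$. A step from node $i$ to a different node $j$ has weight at most $\mathsf B_{ij}$. Summing over the runs, and then over the sequence of nodes, gives

$$
o_a(\emptyset)\le C\Big[\sum_{l\ge0}(C\mathsf B)^l\,\mathsf Ar\Big]_{\nu(a)}\le(\mathsf Ar)_{\nu(a)}
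$$

by Proposition 1. ∎

### 4.4 | Upper bounds on $Z_i$ and $\Delta J$

*Proof of Theorem 1.* Existence is part of Proposition 2. Let $O(\xi)\in\mathbb R^N$ have components $\sum_{\nu(a)=j}O_a(\xi)$. By (18), two optimal triples with the same $\xi$ satisfy $|\delta y|\le O(\xi)$. Lemma 1 then gives

$$
Z(\xi)\le\mathsf A\big(O(\xi)+r\big).
$$

The right-hand side is Borel. By Lemma 3 and Proposition 1, its expectation is at most $\mathsf Ar$. This is (3).

Let $u$ be optimal for $(\omega,\xi)$ and $u'$ for $(\omega',\xi)$. Since $J^{\omega'}(\xi,u')\le J^{\omega'}(\xi,u)$,

$$
J^\omega(\xi,u')-V^\omega(\xi)\le(J^\omega-J^{\omega'})(\xi,u')-(J^\omega-J^{\omega'})(\xi,u).
$$

By (8), the gradient of $J^\omega-J^{\omega'}$ in $u_i$ has norm at most $(\mathsf A_0r)_i$ throughout $U^{ad}$. Hence $\Delta J\le C\sum_i(\mathsf A_0r)_iZ_i$. Taking expectations gives $\mathbb E\,\Delta J\le C|\mathsf Ar|_2^2\le C|r|_2^2$, which is (4). ∎

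### 4.5 | Upper bounds for the local models

*Proof of Theorem 2.* Fix $i$. Let $\Omega$ consist of the full model and the local model of order $k$ at $i$. In the latter, the nodes at distance more than $k$ are isolated, and we give each of them an optimal control.

This family has discrepancy $r_j=0$ for $d(i,j)<k$, and $r_j=M\varepsilon$ otherwise. Thus

$$
(\mathsf Ar)_i\le C\varepsilon\sum_{l\ge k}(CD\varepsilon)^l\le(C\varepsilon)^{k+1}. \tag{24}
$$

Together with (3), this proves (5).

Assumption 1 and the state estimate in (8) give $|V_i^k-J_i(\xi,u^*)|\le[\mathsf A(Z+r)]_i$. The expectation of this bound is at most $(\mathsf Ar)_i$. Using (24) and summing over $i$ proves (7).

For (6), let $J_j^0(u_j)$ be the cost of node $j$ when all perturbation terms are deleted. For the full model and for every local model, (8) shows that $J-\sum_jJ_j^0$ is $C\varepsilon$-Lipschitz in each $u_j$.

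In the local model at $i$, replacing $\hat u_i^k$ by $u_i^*$ cannot lower the cost. Therefore

$$
J_i^0(\hat u_i^k)-J_i^0(u_i^*)\le C\varepsilon\|\hat u_i^k-u_i^*\| .
$$

Sum over $i$, and use the Lipschitz bound for the full model. This gives

$$
J(\xi,\hat u^k)-V(\xi)\le C\varepsilon\sum_i\|\hat u_i^k-u_i^*\| .
$$

Now (5) gives (6), after increasing $K$ and decreasing $\varepsilon_0$. ∎

## 5 | CHOICE OF THE MODEL

Under the hypotheses of Theorem 2, a mean loss of at most $\Delta\in(0,1)$ per node is achieved as follows.

1. Take the smallest $k\ge0$ with $(K\varepsilon)^{k+2}\le\Delta$. Then $k\le\log(1/\Delta)/\log(1/(K\varepsilon))$.
2. At each node, solve the local model of order $k$ globally.
3. Apply at each node the control that its own model assigns to it.

The $N$ problems can be solved separately. Each has at most

$$
2nD^k\le2n\,\Delta^{-\log D/\log(1/(K\varepsilon))}
$$

state variables, whatever the value of $N$. On a square lattice of fixed dimension, the number of state variables is bounded by a polynomial in $\log(1/\Delta)$.

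The constant $K$ produced by the proof is very conservative, notably in its dependence on $T$ and $n$. The theorems identify how the required model size scales. They do not give a tight numerical certificate.

## 6 | ILLUSTRATIVE EXAMPLES

In all examples, $n=m=T=1$, $U_i=[-1,1]$, $h_i=0$ and $\dot x_i=u_i$. Costs are modified outside $|x_i|\le2$ to meet Assumption 1, which does not affect the trajectories considered.

### 6.1 | A network of bistable subsystems

Consider

$$
J=\sum_i\Big[\frac12\int_0^1u_i^2\,dt-x_i(1)^2\Big]-\varepsilon\sum_{\text{edges }\{i,j\}}\int_0^1u_iu_j\,dt,\qquad\varepsilon D<1 .
$$

Assumption 2 holds with $\beta=1$. The running cost is strictly convex in $u$, so optimal controls are constants $v_i$, by Jensen's inequality. On constant controls, $J$ is strictly concave in each $v_i$. Hence $v_i=\pm1$, and

$$
J=-\frac N2-|\xi|_2^2-2\sum_i\xi_iv_i-\varepsilon\sum_{\{i,j\}}v_iv_j. \tag{25}
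$$

This is the energy of the random field Ising model.

#### 6.1.1 | The average cannot be removed

Suppose that $\xi_j=0$ for all $j\ne l$, and $\xi_l\ne0$. The minimizer of (25) is $v_i=\operatorname{sign}\xi_l$ for every $i$. Thus an arbitrarily small change of $\xi_l$ can reverse every control, however small $\varepsilon>0$ is. So (3) has no pointwise version.

The same is true of (4). On a path, let $\xi$ tend to zero with alternating signs. The loss of the nominal control then tends to $2\varepsilon(N-1)$.

Now reverse the sign of the coupling and take $\xi=0$. Minimizing (25) becomes the maximum cut problem, which is NP-hard to approximate within some constant factor on graphs of degree three [17]. Hence there is $c>0$ such that computing $V(0)$ within $c\varepsilon N$ is NP-hard. This contrasts with (7).

#### 6.1.2 | The threshold cannot be removed

Take graphs of degree three in which every set of at most $N/2$ nodes has at least $\chi$ outgoing edges per node. Such graphs exist for arbitrarily large $N$ and a fixed $\chi>0$ [18]. Let the $\xi_i$ be independent and uniform on $[-\lambda,\lambda]$, with $2\lambda<\chi\varepsilon$.

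Suppose that $v$ is not constant, and reverse its minority sign. Per reversed node, the coupling term decreases by at least $2\chi\varepsilon$, and the linear term increases by at most $4\lambda$. So the optimal $v$ is constant, and it equals $\operatorname{sign}\sum_j\xi_j$.

For fixed $k$, this sign becomes independent of the initial states within distance $k$ of a node as $N\to\infty$. Every control $\hat u_i$ based on those states therefore satisfies $\liminf\mathbb E\|\hat u_i-u_i^*\|_\infty\ge1$. The coupling must be small relative to the spread of the initial states.

### 6.2 | A chain attaining the exponents of Theorem 2

Let $k\ge1$ and $\varepsilon<1/4$. Take the path $0,1,\dots,k+1$ with the running cost of Section 6.1. Use the terminal costs $\phi_1=-x_1^2$ and $\phi_{k+1}=-x_{k+1}/2$, and set the others to zero. Let the initial states be independent and uniform on $[-1,1]$.

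Optimal controls are again constants, and the input bounds are inactive except at node $1$. For a given $v_1$, minimization gives $v_0=\varepsilon v_1$.

Let $A$ be the adjacency matrix of the path $2,\dots,k+1$. Eliminating these nodes adds to the cost a concave quadratic term in $v_1$ and the linear term $-2bv_1$, where

$$
b=\frac\varepsilon4\big[(I-\varepsilon A)^{-1}\big]_{2,k+1}\in\big[\varepsilon^k/4,\,1\big].
$$

Consequently $v_1^*=\operatorname{sign}(\xi_1+b)$ and $v_0^*=\varepsilon v_1^*$.

The local model of order $k$ at node $1$ is the full model, so $\hat v_1=v_1^*$. The local model at node $0$ omits node $k+1$, so $\hat v_0=\varepsilon\operatorname{sign}\xi_1$.

On the event $-b<\xi_1<0$, which has probability $b/2$, we have $|\hat v_0-v_0^*|=2\varepsilon$. Correcting $\hat v_0$ alone then lowers the cost by $2\varepsilon^2$. Therefore

$$
\mathbb E\|\hat u_0^k-u_0^*\|_\infty\ge\frac{\varepsilon^{k+1}}4,\qquad\mathbb E\big[J(\xi,\hat u^k)-V(\xi)\big]\ge\frac{\varepsilon^{k+2}}4 .
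$$

The exponents in (5) and (6) are thus attained. In convex perturbation theory, a control error of order $\varepsilon^{k+1}$ typically costs $\varepsilon^{2k+2}$. That doubling fails here because two neighbors occasionally disagree about which strategy is being followed.

### 6.3 | A singular arc

Assumption 2 cannot be dropped, even for $N=1$. Take the running cost $x^2-\varepsilon u^2$, no terminal cost, and $|\xi|\le1/2$. The nominal control drives $x$ to zero at full speed and then vanishes. Rapid switching between $\pm1$ on the second arc lowers the perturbed cost by an amount arbitrarily close to $\varepsilon(1-|\xi|)$. The loss is at least $\varepsilon/2$ for every such initial state.

## 7 | CONCLUSIONS

For smooth, weakly coupled networks of bounded degree whose Hamiltonians are strongly convex in the control, model errors have a local effect on the global optimum, on average over sufficiently spread initial states. The quadratic law for model simplification then holds in the mean, without convexity in the state. Any prescribed mean accuracy per node is reached by models whose size does not depend on that of the network.

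The results concern a finite horizon and controls computed from the initial state. They do not cover state constraints or bounds uniform in $T$. It also remains open whether another use of the same local information can improve the exponent $k+2$.

## APPENDIX A. PROOF OF PROPOSITION 1

*Proof.* For $0<s\le1$, define the matrix norm

$$
\|X\|_s=\max_i\sum_j|X_{ij}|\,s^{-d(i,j)} .
$$

It is submultiplicative, by the triangle inequality for $d$. It bounds the row sums of $X$, and $|X_{ij}|\le\|X\|_s\,s^{d(i,j)}$.

Let $q=C\varepsilon$ be the largest decay rate among the matrices involved. Take $s=8Dq$, which is at most $1$ for small $\varepsilon$. At most $D^l$ nodes lie at distance $l$ from a given node. Hence $\|\mathsf A\|_s\le C$ and $\|\mathsf B\|_s\le q+1/7\le1/2$.

The matrices $\mathsf A\mathsf A$, $\sum_l\mathsf B^l$ and $e^{T\mathsf A}$ therefore have norm at most $C$. This gives the three entrywise bounds. Since $\mathsf A$ is symmetric, its Euclidean operator norm is at most its largest row sum.

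The last assertion follows by iterating $\alpha\le\mathsf B\alpha+\alpha_0$, because $\mathsf B^l\to0$. ∎

## APPENDIX B. PROOF OF PROPOSITION 2

*Proof.* Assume that $2(D+1)\varepsilon\le1$. The variable $x_i$ occurs at most $2(D+1)$ times in the coupling terms $L_{jl}+p_j^Tf_{jl}$. Hence

$$
|\dot p_i|\le2M\big(1+\max_j|p_j|\big),\qquad|p_i(T)|\le M .
$$

Gronwall's lemma gives $|p_i|\le P$.

With this bound, Assumption 1 and the definition of $r$ give, at almost every time,

$$
\begin{aligned}
|\delta\dot x|&\le\mathsf A\big(|\delta x|+|\delta u|\big)+C\bar r,\\
|\delta\dot p|+|\delta\partial_uH|&\le\mathsf A\big(|\delta x|+|\delta p|+|\delta u|\big)+C\bar r .
\end{aligned} \tag{B1}
$$

At the endpoints, $|\delta x(0)|\le|\delta\xi|+\bar r$ and $|\delta p(T)|\le M|\delta x(T)|+\bar r$.

Integrate the inequality for $x$ forward, using $\int_0^T|\delta u|\,dt\le\sqrt T\|\delta u\|$ and $e^{T\mathsf A}\le\mathsf A$. This bounds $\delta x$. Integrating the inequality for $p$ backward then bounds $\delta p$. Taking $L^2$ norms in the second line of (B1) completes the proof of (8).

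For existence, we use two standard facts from Reference 19. The relaxed problem, whose controls are probability measures on $\prod_iU_i$, has a solution. At almost every time, that solution is supported on the minimizers of $H$ in $u$, for the associated costate.

This costate also satisfies $|p_i|\le P$, by the same estimate. Assumption 2 then gives $\partial_{uu}H\ge(\beta-C\varepsilon)I>0$. The minimizer is unique, so the relaxed solution is an ordinary control. ∎

## APPENDIX C. PROOF OF PROPOSITION 3

*Proof.* We use two facts about real Hilbert spaces [20].

- A Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant (Kirszbraun–Valentine).
- If $\mathcal F$ is proper, convex and lower semicontinuous, then $\zeta\mapsto\inf_{\zeta'}[\mathcal F(\zeta')+2|\zeta-\zeta'|^2]$ is convex and has a $4$-Lipschitz gradient (Moreau).

By the first fact, $\Gamma$ lies in the graph of a $\frac13$-Lipschitz map $g:X\to X'$. The set

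$$
\Gamma'=\big\{\big(\tfrac23z,\,2g(z)\big):z\in X\big\}
$$

is then the graph of a $1$-Lipschitz map defined on all of $X$. For $\zeta=(z,v)$, put

$$
\mathcal Q(\zeta)=|z|^2-|v|^2,\qquad\mathcal F(\zeta)=\sup_{\zeta'\in\Gamma'}\big[\mathcal Q(\zeta)-\mathcal Q(\zeta-\zeta')\big].
$$

Up to a linear change of variables, $\mathcal F$ is the function introduced in Reference 12. It is a supremum of continuous affine functions of $\zeta$, so it is convex and lower semicontinuous.

Choosing $\zeta'\in\Gamma'$ with the same first component as $\zeta$ shows that $\mathcal F\ge\mathcal Q$. If $\zeta\in\Gamma'$, then $\mathcal Q(\zeta-\zeta')\ge0$ for all $\zeta'\in\Gamma'$. Hence $\mathcal F=\mathcal Q$ on $\Gamma'$.

Let $\tilde{\mathcal F}(\zeta)=\inf_{\zeta'}[\mathcal F(\zeta')+2|\zeta-\zeta'|^2]$. The function $\zeta'\mapsto\mathcal Q(\zeta')+2|\zeta-\zeta'|^2$ is strictly convex. Its minimum is attained at $\zeta'=(\frac23z,2v)$ and equals $\frac23|z|^2-2|v|^2$. When $\zeta\in\Gamma$, this point $\zeta'$ lies in $\Gamma'$. Therefore

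$$
\Theta(z,v):=\tilde{\mathcal F}(z,v)-\tfrac23|z|^2+2|v|^2
$$

is nonnegative and vanishes on $\Gamma$. By the second fact, its gradient is $8$-Lipschitz and $\Theta(z,v)-2|v|^2$ is convex in $v$. ∎
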